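\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rank}_+}
\newcommand{\KL}{\operatorname{KL}}

\title{Hardness of Nonnegative Matrix Factorization\\ with Constant Error and Extra Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
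\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) is NP-hard to solve exactly, but applications tolerate a constant relative error and some extra factors. We show that the problem remains intractable when both are allowed. Assume that 3SAT with $m$ clauses requires randomized time $2^{m^{1-o(1)}}$. Then no polynomial-time algorithm can distinguish binary matrices of dimension $N$ that $k$ nonnegative factors reproduce to within $1\%$ in every entry from those on which $k\exp((\log N)^{0.99})$ factors leave $99\%$ relative error. This holds in the Frobenius and entrywise $\ell_1$ norms simultaneously. The same reduction gives hardness for the Kullback--Leibler loss and for learning topic models from samples.
\end{abstract}

\section{Introduction}

Writing data as a sum of a few nonnegative parts is a basic task in topic modeling, image analysis and the fitting of latent class models \citep{LeeSeung99,Hofmann99}. Given a nonnegative matrix $\bM$ with at most $N$ rows and columns, and an integer $k$, one wants to solve
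\begin{equation}\label{eq:nmf}
\min_{\bu_j,\bv_j\ge 0}\ \Big\|\bM-\sum_{j=1}^k\bu_j\bv_j^\top\Big\| .
\end{equation}
The loss is usually the Frobenius norm, the entrywise $\ell_1$ norm, or the Kullback--Leibler (KL) divergence. Without the sign constraints, the Frobenius problem is solved by the singular value decomposition. With them, it is NP-hard to decide whether the minimum is zero \citep{Vavasis09}.

\citet{AGKM12} asked when this problem, \emph{Nonnegative Matrix Factorization} (NMF), can be solved efficiently. They gave a polynomial-time algorithm under a separability condition on the factors. For a general matrix on which $k$ factors attain relative Frobenius error $\epsilon$, they obtained relative error $O(\epsilon^{1/2}k^{1/4})$ in time $2^{\mathrm{poly}(k\log(1/\epsilon))}\mathrm{poly}(N)$. Their lower bound, however, is for exact factorization. It does not address whether a rough factorization can be found in time polynomial in both $N$ and $k$.

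There is reason to hope that it can, particularly if more than $k$ factors may be used. Consider writing a nonnegative vector as a sparse nonnegative combination of given nonnegative vectors. This is also NP-hard. Yet whenever $k$ terms suffice, a greedy method finds $O(k/\epsilon^3)$ terms with relative $\ell_1$ error $\epsilon$, with no further assumption \citep{BSZ15}. To our knowledge, it has remained open whether NMF has a guarantee of this kind.

We show that it does not, unless 3SAT has unexpectedly fast algorithms. Theorem~\ref{thm:main} concerns binary matrices that $k$ factors approximate almost perfectly. On such matrices, an efficient algorithm cannot be guaranteed to do noticeably better than the zero matrix, even if it may multiply the number of factors by $\exp((\log N)^{1-\delta})$.

A reduction has two difficulties to overcome. First, a witness encoded in one factor, or in a few entries, is lost in a constant relative error. Almost all of the matrix must be covered by factors that encode witnesses, and the matrix must still be computable without knowing one. Second, the Frobenius norm barely penalizes errors that are spread thinly. A factor can therefore be useful even when nearly all of its mass lies on zeros of $\bM$, and excluding large dense submatrices is not enough. We handle the first difficulty with a randomized encoding of witnesses, and the second with an inequality that charges each large factor for entries that narrowly miss being ones.

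\subsection{Contributions}
All hardness statements below are under Assumption~\ref{ass:sat}.
\begin{itemize}
\item We rule out polynomial-time NMF with any fixed relative error below one, even with an almost-polynomial increase in the number of factors. One construction covers all entrywise $\ell_s$ norms with $1\le s\le 2$.
\item For the KL loss, we obtain a gap between an arbitrarily small constant and $(\log N)^{1-\delta}$ per unit mass. A single factor always attains $2\log N$.
\item We deduce that a distribution close to a $k$-topic model cannot be learned efficiently by a topic model of comparable size, even to total variation distance $0.99$.
\end{itemize}

\subsection{Notation}
Bold letters denote vectors and matrices, and inequalities between them are entrywise. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. Inner products and norms are \emph{averages} over entries: $\langle\bM,\bQ\rangle$ is the mean of $\bM_{xy}\bQ_{xy}$, and $\|\bQ\|_s^s$ is the mean of $|\bQ_{xy}|^s$. This normalization does not affect relative errors, and $s=2$ gives the Frobenius norm. The exponent conjugate to $s$ is $s^*$. The \emph{area} of a set of entries is the fraction of all entries that it contains.

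\section{Background}

We recall three notions used in the statements and in the reduction.

\paragraph{Nonnegative rank.} For $\bQ\ge0$, the nonnegative rank $\rk\bQ$ is the least number of terms $\bu\bv^\top$, with $\bu,\bv\ge0$, that sum to $\bQ$. We call these terms factors. The divergence $\KL(\bM\|\bQ)$ is the mean over entries of
\[
\bM_{xy}\log(\bM_{xy}/\bQ_{xy})-\bM_{xy}+\bQ_{xy},
\]
with the usual conventions at zero. The least nonnegative rank of a matrix within a prescribed distance of $\bM$ is the \emph{approximate nonnegative rank} of $\bM$; see \citet{FP15}.

\paragraph{Disjointness matrices.} A \emph{rectangle} is the product of a set of rows and a set of columns. Suppose that rows $x$ and columns $y$ are subsets of a ground set $\Omega$, and that $\bM_{xy}=\one\{x\cap y=\emptyset\}$. Every $\sB\subseteq\Omega$ defines a rectangle of ones,
\begin{equation}\label{eq:rect}
\{x: x\cap\sB=\emptyset\}\times\{y:y\subseteq\sB\}.
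\end{equation}
If each row contains each element independently with probability $r$, the expected fraction of rows in \eqref{eq:rect} is $(1-r)^{|\sB|}$. Large rectangles of this form thus correspond to small sets $\sB$ that contain many columns.

\paragraph{Gap instances of 3SAT.} We use the PCP theorem of \citet{Dinur07} in the following form; see also \citet[Theorem~6]{Manurangsi26}. There are constants $\theta_0,d>0$ and a polynomial-time map from 3CNF formulas $\varphi$ with $m$ clauses to 3CNF formulas $\varphi'$ with $m(\log m)^{O(1)}$ clauses, in which each variable occurs in at most $d$ clauses. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, every assignment violates at least a $\theta_0$ fraction of the clauses of $\varphi'$. Apart from standard inequalities, this is the only external result that we need.

\section{Related Works}

Exact NMF is NP-hard \citep{Vavasis09}, also for binary matrices \citep{Shitov17}. Recently, \citet{Vandaele26} proved strong NP-hardness of the Frobenius problem with two factors, and \citet{Seraghiti26} proved NP-hardness of the $\ell_1$ problem with one factor. The number of all-ones rectangles needed to cover every one of a binary matrix is hard to approximate \citep{CHHK14}. These results do not give hardness when a constant relative error and extra factors are allowed together. The polynomial-time algorithms of \citet{AGKM12} and \citet{GZ15} for growing $k$ impose structure on the factors. Our result shows that some restriction on the input is needed even for a very weak guarantee.

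Indexing a subexponentially large instance by partial assignments is the birthday repetition method of \citet{AIM14}. The closest use of it is by \citet{Manurangsi26}, who proves almost-polynomial hardness for densest subgraph. As in that work, our gap comes from the probability that a random partial assignment contains no violated pair. There a single dense subgraph encodes the witness, whereas we need many rectangles that cover a known matrix evenly. Obtaining covers by randomizing a witness is an idea of \citet{FK98}. Our encoding uses standard secret-sharing devices from zero-knowledge proofs \citep{DFKNS92,IKOS07}.

The rectangles \eqref{eq:rect} appear in the disjointness protocol of \citet{HW07}, and approximating a mixture by sampled components goes back at least to \citet{Wyner75}. Comparing the disjoint pairs in a rectangle with the pairs that meet exactly once is the method of \citet{Razborov92}. Information-theoretic versions give lower bounds on nonnegative rank \citep{BM13} and the sharp leading constant for small-set disjointness \citep{BGPW13}. We follow these works in exposing one element at a time. In our setting the leading term in the exponent is the same for satisfiable and unsatisfiable formulas, so we need a bound that also retains a lower-order term.

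\section{Hardness Results}

Our reduction is randomized and takes time $2^{m^{1-\Omega(1)}}$. The corresponding assumption is as follows.

\begin{assumption}[Hardness of 3SAT]\label{ass:sat}
For every $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of 3CNF formulas with $m$ clauses in time $2^{O(m^{1-\gamma})}$.
\end{assumption}

This is the randomized form of the Almost-Exponential Time Hypothesis of \citet{Manurangsi26}. That paper proposes it in place of the stronger Exponential Time Hypothesis, which it reports to have been refuted. Assumption~\ref{ass:sat} is compatible with algorithms that run in time $2^{m^{1-o(1)}}$.

\begin{theorem}[Inapproximability]\label{thm:main}
Suppose that Assumption~\ref{ass:sat} holds, and fix $0<\epsilon,\delta\le1/2$. The input is an integer $k$ and a nonzero binary matrix $\bM$ whose larger dimension is $N$. No randomized algorithm running in time $\exp(O((\log N)^{1+\delta/10}))$ distinguishes the following cases with probability $2/3$.
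\begin{description}
\item[Yes.] Some $\bQ$ with $\rk\bQ\le k$ satisfies $(1-\epsilon)\bM\le\bQ\le(1+\epsilon)\bM$.
\item[No.] Every $\bQ\ge0$ with $\rk\bQ\le k\exp((\log N)^{1-\delta})$ satisfies
\[
\|\bM-\bQ\|_s\ge(1-\epsilon)\|\bM\|_s\quad\text{for all }s\in[1,2],
\qquad
\KL(\bM\|\bQ)\ge(\log N)^{1-\delta}\|\bM\|_1 .
\]
\end{description}
\end{theorem}

Appendix~\ref{app:main} contains the proof. In the Yes case, $\bQ$ has relative error at most $\epsilon$ in every entrywise norm, and $\KL(\bM\|\bQ)\le\epsilon^2\|\bM\|_1$. The error of a proposed factorization can be evaluated efficiently, so the theorem also applies to algorithms that search for one. In particular, for any fixed relative error in $(0,1)$, the approximate nonnegative rank is hard to estimate within a factor $\exp((\log N)^{1-\delta})$.

The errors in the No case are close to the largest possible. The zero matrix has relative error one in every norm. The constant matrix with entries $\|\bM\|_1$ has divergence $\|\bM\|_1\log(1/\|\bM\|_1)\le 2\|\bM\|_1\log N$.

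\subsection{The Reduction}

We pass through a labeling problem. It has $n$ \emph{positions}, an alphabet $\Sigma_i$ for each position $i$, and a symmetric relation specifying which symbols at distinct positions \emph{clash}. A labeling of $\sU\subseteq[n]$ assigns a symbol to each position in $\sU$. It is \emph{valid} if no two of its symbols clash. The problem also comes with a list of sets of positions, called \emph{blocks}. For an integer $t$, we call $\sU$ \emph{scattered} if it meets every block in at most $t$ positions.

\begin{lemma}[Local uniformity]\label{lem:label}
For every $t\ge1$ there are constants $q,\theta>0$ and a polynomial-time map from 3CNF formulas $\varphi$ with $m$ clauses to labeling problems with $n\le m(\log m)^{O(1)}$ positions, alphabets of size at most $q$, and $O(n)$ blocks of constant size, with the following properties.
\begin{enumerate}
\item[(a)] The number of valid labelings of any scattered set is a power of two.
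\item[(b)] If $\varphi$ is satisfiable, there is a random valid labeling $\pi$ of $[n]$ whose restriction to each scattered set $\sU$ is uniform over the valid labelings of $\sU$.
\item[(c)] If $\varphi$ is unsatisfiable, every set that has a valid labeling omits at least $\theta n$ positions.
\end{enumerate}
\end{lemma}

Fix $0<\gamma\le1/20$, apply the lemma with $t=\lceil2/\gamma\rceil$, and put
\begin{equation}\label{eq:params}
b=\lfloor n^{1-\gamma}\rfloor,\quad p=\frac bn,\quad w=\lceil p^{-3}\rceil,\quad r=\frac pw,\quad T=n^7,\quad L=rb,\quad\Lambda=p^5rn .
\end{equation}
The ground set is
\[
\Omega=\{(i,\sigma,j,a): i\in[n],\ \sigma\in\Sigma_i,\ j\in[w],\ a\in[T]\}.
\]
We refer to $j$ as the \emph{slot} of an element and to $a$ as its \emph{tag}. A subset of $\Omega$ is \emph{valid} if its elements have distinct positions and their symbols form a valid labeling. Algorithm~\ref{alg:red} builds a disjointness matrix whose rows are random sets and whose columns are valid sets.

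\begin{algorithm}[H]
\caption{From a labeling problem to an NMF instance}\label{alg:red}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a labeling problem from Lemma~\ref{lem:label}, and the parameters \eqref{eq:params}.
\STATE Group the scattered $b$-subsets of $[n]$ by their number of valid labelings. Let $\cF$ be a largest group, and let $2^h$ be that number.
\STATE Take as columns all valid $y\subseteq\Omega$ whose set of positions lies in $\cF$. There are $N_0=|\cF|\,2^h(wT)^b$ of them.
\STATE Draw $N=N_0^3$ independent rows $x\subseteq\Omega$ from the law $\mu$ that includes each element independently with probability $r$.
\STATE Set $\bM_{xy}=\one\{x\cap y=\emptyset\}$, $K=2^hT^b(1-r)^{b-nw}$ and $k=\lceil nK\rceil$.
\STATE Return $(\bM,k)$.
\end{algorithmic}
\end{algorithm}

The next theorem is unconditional. Asymptotic notation refers to $n\to\infty$, with $\gamma$ and $\epsilon$ fixed.

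\begin{theorem}\label{thm:red}
Fix $0<\epsilon\le 1/2$. Algorithm~\ref{alg:red} runs in time $\exp(O(n^{1-\gamma}\log n))$. With probability $1-o(1)$, its output has $\bM\ne0$ and the following properties.
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, some $\bQ$ with $\rk\bQ\le k$ satisfies $(1-\epsilon)\bM\le\bQ\le(1+\epsilon)\bM$.
\item[(ii)] If $\varphi$ is unsatisfiable, then for every $\bQ\ge0$ with $\rk\bQ\le ke^{\Lambda}$ there is a binary matrix $\bM'\le\bM$ such that $\|\bM'\|_1\ge(1-o(1))\|\bM\|_1$ and
\begin{align}
\langle\bM',\bQ\rangle&\le o(1)\,\|\bM\|_{s^*}\|\bQ\|_s\qquad(1\le s\le2),\label{eq:corr}\\
\langle\bM',\bQ\rangle&\le2e^{-\Lambda}\|\bQ\|_1 .\label{eq:mass}
\end{align}
The $o(1)$ terms do not depend on $\bQ$ or $s$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Outline.} A valid labeling of $[n]$, together with one random tag for each position and slot, defines a set $\sB$ of $nw$ elements. By local uniformity, the rectangle \eqref{eq:rect} contains each one of $\bM$ with probability close to $1/K$. Averaging $k$ such rectangles gives (i).

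If $\varphi$ is unsatisfiable, every $\sB$ either has an atypical number of elements at many positions or contains many clashing pairs. Either defect shrinks its rectangle by a factor $\exp(-\Omega(p^2n))$. To treat an arbitrary set of rows, we reveal a random row from it one element at a time, and let $\sB$ consist of the elements that were unlikely to appear. A column disjoint from that row either has a short description in terms of $\sB$, or meets many other rows of the set exactly once. Hence every large rectangle contains $\Omega(\Lambda)$ times as many single intersections as ones, up to a negligible term. In the whole matrix this ratio is only about $L$. Since $\Lambda\gg\sqrt L$, the resulting errors cannot be spread thinly enough to escape the Frobenius norm. Appendix~\ref{app:red} gives the details.

\section{Learning Topic Models}

A \emph{$k$-topic model} on $[N]\times[N]$ is a mixture of $k$ product distributions, or equivalently a probability matrix of nonnegative rank at most $k$. This is the model of document--word pairs in probabilistic latent semantic analysis \citep{Hofmann99}. Any distribution on $[N]\times[N]$ can be learned to constant total variation distance from $O(N^2)$ samples by its empirical distribution. The difficulty is to express the answer with few topics.

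\begin{theorem}\label{thm:learn}
Suppose that Assumption~\ref{ass:sat} holds, and fix $0<\epsilon,\delta\le1/2$. A learner is given $N$, $k$, and independent samples from a distribution $\bP$ within total variation distance $\epsilon$ of a $k$-topic model. No learner running in time $\exp(O((\log N)^{1+\delta/10}))$ can, for every such $\bP$, return with probability $2/3$ a model that has at most $k\exp((\log N)^{1-\delta})$ topics and is within total variation distance $1-\epsilon$ of $\bP$.
\end{theorem}

\noindent\emph{Proof Sketch.} Let $\bP$ be uniform on the ones of $\bM$. If $\varphi$ is unsatisfiable, \eqref{eq:mass} shows that every model of the permitted size gives negligible probability to a set carrying almost all of $\bP$. The learner's output therefore reveals whether $\varphi$ is satisfiable. See Appendix~\ref{app:learn}.

\section{Conclusion}

Under Assumption~\ref{ass:sat}, allowing constant error and an almost-polynomial increase in the number of factors does not make NMF tractable, for any of its three usual losses. The increase that we exclude is smaller than every fixed power of $k$, so an efficient algorithm with, say, $k^2$ factors and constant error remains possible. Our Yes instances are also only approximately of nonnegative rank $k$. We do not know whether the theorem holds when an exact factorization is promised.

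\appendix
\section{Appendix}

We prove Theorem~\ref{thm:red} first, since the other two theorems follow from it. The lemmas that it uses are proved in Appendix~\ref{app:aux}. We take $n$ to be sufficiently large, as labeling problems of bounded size can be solved directly. From \eqref{eq:params},
\[
p=\Theta(n^{-\gamma}),\quad r=\Theta(p^4),\quad L=\Theta(p^5n),\quad\Lambda=\Theta(p^9n),\quad rwn=b,\quad|\Omega|=n^{O(1)} .
\]
In particular, $\Lambda\to\infty$, $\Lambda=o(L)$, and $p^3n\log n=o(p^2n)$.

\subsection{Proof of Theorem~\ref{thm:red}}\label{app:red}

\begin{proof}
\emph{Size.} A uniformly random $b$-subset of $[n]$ contains $t+1$ given positions with probability at most $p^{t+1}\le n^{-2}$. The blocks have $O(n)$ subsets of size $t+1$ in total, so at least half of all $b$-subsets are scattered. By Lemma~\ref{lem:label}(a), they fall into at most $1+b\log_2q$ groups. Also, $-\log(1-r)\le r+r^2$. These facts give
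\begin{equation}\label{eq:sizes}
|\cF|\ge\frac1n\binom nb,\qquad K\le2^hT^be^{b+L}.
\end{equation}
We have $w^b\le N_0\le|\Omega|^b$, and every step of the algorithm can be carried out by enumeration in time $\exp(O(b\log n))$.

\emph{Density.} Write $\rho=\|\bM\|_1$. For a fixed column $y$ and $x\sim\mu$, the events $x\cap y=\emptyset$ and $|x\cap y|=1$ have probabilities $\rho_0=(1-r)^b=e^{-(1+o(1))L}$ and $L\rho_0/(1-r)$. The rows are independent and $N\rho_0^2\to\infty$. Hoeffding's inequality, applied to the row averages, shows that with probability $1-o(1)$,
\begin{equation}\label{eq:density}
\rho\ge e^{-3L/2},\qquad\operatorname{area}\{(x,y):|x\cap y|=1\}\le2L\rho .
\end{equation}

\emph{The satisfiable case.} A \emph{cell} is a set of $T$ elements of $\Omega$ with the same position, symbol and slot. By Hoeffding's inequality, the fraction of a given cell that lies in a given row differs from $r$ by more than $n^{-3}$ with probability at most $2e^{-2n}$. There are $e^{o(n)}$ pairs of a row and a cell. So with probability $1-o(1)$ this happens for none of them. Fix such rows.

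Draw $\pi$ as in Lemma~\ref{lem:label}(b), draw independent uniform tags $a_{ij}\in[T]$, and let
\[
\sB=\{(i,\pi_i,j,a_{ij}):i\in[n],\ j\in[w]\}.
\]
Every column $y$ satisfies $\Prob(y\subseteq\sB)=2^{-h}T^{-b}$. Given $\pi$ and the event $y\subseteq\sB$, the other $nw-b$ elements of $\sB$ are independent and uniform in their cells. Each lies outside a given row $x$ with probability within $n^{-3}$ of $1-r$. Since $nw\le n^2$, uniformly over all entries,
\[
\Prob(x\cap\sB=\emptyset,\ y\subseteq\sB)=(1+O(1/n))\,\bM_{xy}/K .
\]
Take $k$ independent copies $\sB_1,\dots,\sB_k$, and set
\[
\bQ_{xy}=\frac Kk\sum_{j=1}^k\one\{x\cap\sB_j=\emptyset\}\,\one\{y\subseteq\sB_j\}.
\]
Then $\rk\bQ\le k$, and $\bQ$ vanishes wherever $\bM$ does. At a one of $\bM$, the sum is binomial with mean $(1+o(1))k/K\ge n/2$. By the Chernoff bound, $|\bQ_{xy}-1|>\epsilon$ has probability $e^{-\Omega(n)}$. A union bound over the $e^{o(n)}$ entries proves (i).

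\emph{The unsatisfiable case.} Define two functions with values in $[0,1]$:
\begin{equation}\label{eq:tests}
R_1(x,y)=\frac4\Lambda\one\{|x\cap y|=1\}+2e^{-2L},\qquad R_2(x,y)=e^{-\Lambda}+2e^{-2L}.
\end{equation}
For $R\in\{R_1,R_2\}$ and a set $\sY$ of columns, let
\begin{equation}\label{eq:f}
f_{R,\sY}(x)=\frac1{N_0}\sum_{y\in\sY}\big(\one\{x\cap y=\emptyset\}-R(x,y)\big).
\end{equation}
Apply Lemma~\ref{lem:rect} to $\sX=\{x:f_{R,\sY}(x)>0\}$. It gives $\E_\mu\max(f_{R,\sY},0)\le\tau$, where $\tau=K^{-1}e^{-cp^2n}$ for a constant $c\in(0,1]$. By \eqref{eq:sizes}, $1/\tau\le2^hT^be^{3b}\le N_0$. By Hoeffding's inequality, the mean of $\max(f_{R,\sY},0)$ over the sampled rows exceeds $2\tau$ with probability at most $e^{-2N\tau^2}\le e^{-2N_0}$. There are $2\cdot2^{N_0}$ pairs $(R,\sY)$. Hence, with probability $1-o(1)$, every rectangle $\sX\times\sY$ of the sampled matrix satisfies
\[
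\langle\bM-R,\one_{\sX\times\sY}\rangle\le2\tau\qquad\text{for }R\in\{R_1,R_2\}.
\]
Fix rows for which this and \eqref{eq:density} hold. Call a rectangle \emph{small} if its area is less than $\tau'=2\tau e^{2L}$. Every rectangle that is not small satisfies
\begin{equation}\label{eq:large}
\langle\bM,\one_{\sX\times\sY}\rangle\le\langle R+e^{-2L},\one_{\sX\times\sY}\rangle .
\end{equation}

Next consider one factor, written as an integral of its level rectangles:
\[
\bu\bv^\top=\int_0^\infty\!\!\int_0^\infty\one_{\{\bu>\lambda\}\times\{\bv>\lambda'\}}\,d\lambda\,d\lambda' .
\]
Group its nonempty small level rectangles $\sX\times\sY$ by $\lfloor\log_2|\sX|\rfloor$. Level sets are nested, so each group is contained in $\sX^*\times\sY^*$, where $\sX^*$ and $\sY^*$ are its largest row set and largest column set. The set $\sY^*$ occurs in a small rectangle with more than $|\sX^*|/2$ rows. Thus $\sX^*\times\sY^*$ has area less than $2\tau'$. The small level rectangles of the factor therefore cover area at most $2\tau'(1+\log_2N)$.

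Now let $\bQ$ be a sum of at most $ke^\Lambda$ factors. Obtain $\bM'$ from $\bM$ by setting to zero all entries in the small level rectangles of these factors. The affected area is at most
\[
2ke^\Lambda\tau'(1+\log_2N)=\exp\big(-cp^2n+o(p^2n)\big)=o(\rho),
\]
so $\|\bM'\|_1\ge(1-o(1))\rho$. Small level rectangles contribute nothing to $\langle\bM',\bQ\rangle$, and the others satisfy \eqref{eq:large}. Integrating and summing over the factors gives
\[
\langle\bM',\bQ\rangle\le\langle R+e^{-2L},\bQ\rangle\qquad\text{for }R\in\{R_1,R_2\}.
\]
Since $R_2+e^{-2L}\le2e^{-\Lambda}$, this proves \eqref{eq:mass}. For $s^*\in[2,\infty]$, we have $\|\bM\|_{s^*}=\rho^{1/s^*}\ge\rho$, and \eqref{eq:density} gives
\[
\|R_1+e^{-2L}\|_{s^*}\le\frac4\Lambda(2L\rho)^{1/s^*}+3e^{-2L}\le\Big(\frac{4\sqrt{2L}}\Lambda+3e^{-L/2}\Big)\|\bM\|_{s^*}.
\]
Here $\sqrt L/\Lambda=\Theta(p^{-13/2}n^{-1/2})=o(1)$, because $\gamma\le1/20$. H\"older's inequality now proves \eqref{eq:corr}.
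\end{proof}

\subsection{Proof of Theorem~\ref{THM}\label{app:main}}
\makeatletter\def\@currentlabel{1}\makeatother\label{THM}

\begin{proof}
Run the reduction with $\gamma=\delta/10$. If $\varphi$ is satisfiable, Theorem~\ref{thm:red}(i) gives a Yes instance with probability $1-o(1)$.

Suppose that $\varphi$ is unsatisfiable and that Theorem~\ref{thm:red}(ii) holds. Since $\log N\le n$, we have $(\log N)^{1-\delta}\le n^{1-10\gamma}=o(\Lambda)$. So part (ii) applies to every $\bQ$ of the rank allowed in the No case. Fix such a $\bQ$ and the corresponding $\bM'$.

Let $s\in[1,2]$. If $\|\bQ\|_s>2\|\bM\|_s$, then $\|\bM-\bQ\|_s>\|\bM\|_s$. Otherwise, H\"older's inequality, \eqref{eq:corr} and the identity $\|\bM\|_1=\|\bM\|_{s^*}\|\bM\|_s$ give
\[
\|\bM\|_{s^*}\|\bM-\bQ\|_s\ge\langle\bM',\bM-\bQ\rangle=\|\bM'\|_1-\langle\bM',\bQ\rangle\ge(1-o(1))\|\bM\|_{s^*}\|\bM\|_s .
\]

For the divergence, we use the fact that for $u,v\ge0$ and real $g$,
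\[
u\log(u/v)-u+v\ \ge\ ug-v(e^g-1).
\]
The difference between the two sides is the divergence of $u$ from $ve^g$, which is nonnegative. Take $g=\Lambda/2$ on the ones of $\bM'$ and $g=-1$ elsewhere. Averaging over entries gives
\[
\KL(\bM\|\bQ)\ge\frac\Lambda2\|\bM'\|_1-\|\bM\|_1+\Big[(1-e^{-1})\|\bQ\|_1-e^{\Lambda/2}\langle\bM',\bQ\rangle\Big].
\]
The bracket is nonnegative by \eqref{eq:mass}. Hence $\KL(\bM\|\bQ)\ge(\Lambda/3)\|\bM\|_1$, and $(\bM,k)$ is a No instance.

Finally, $\log N=O(n^{1-\gamma}\log n)$ and $n\le m(\log m)^{O(1)}$. A distinguisher running in time $\exp(O((\log N)^{1+\gamma}))$ would decide $\varphi$ in time $\exp(m^{1-\gamma^2+o(1)})$, with error probability at most $1/3+o(1)$. This contradicts Assumption~\ref{ass:sat}.
\end{proof}

\subsection{Auxiliary Lemmas}\label{app:aux}

We first construct the labeling problem. We use the following fact about a connected graph with one unknown bit on each edge. Equations prescribing the sum modulo two of the bits at each vertex have a solution exactly when their right sides sum to zero. Necessity follows by adding the equations, and sufficiency by solving from the leaves of a spanning tree.

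\begin{proof}[Proof of Lemma~\ref{lem:label}]
Let $\varphi'$ be the formula given by the PCP theorem. By repeating literals, assume that each clause has exactly three. Arithmetic on bits is modulo two. Put $\kappa=3t+1$.

For each variable $v$, introduce bits $v_1,\dots,v_\kappa$, called its \emph{shares}, whose sum represents its value. For a literal $\lambda$ on $v$, put $\bar\lambda_a=v_a$, except that $\bar\lambda_1=v_1+1$ when $\lambda$ is the positive literal. Then $\sum_a\bar\lambda_a=1$ exactly when $\lambda$ is false.

For each clause $\lambda\vee\lambda'\vee\lambda''$, take a complete graph on $[\kappa]^3$, with a new bit $f_e$ on each edge. The vertices of all these graphs are the positions. The position $(a,a',a'')$ \emph{holds} the edge bits and shares that occur in the equation
\begin{equation}\label{eq:check}
\sum_{e\ni(a,a',a'')}f_e=\bar\lambda_a\bar\lambda'_{a'}\bar\lambda''_{a''}.
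\end{equation}
Its symbols are the assignments to these bits that satisfy \eqref{eq:check}. Two symbols clash if they disagree on a bit. There is one block for each variable, consisting of the positions of the clauses in which it occurs. The size bounds in the lemma are immediate.

Over one clause, the right sides of \eqref{eq:check} sum to $(\sum_a\bar\lambda_a)(\sum_a\bar\lambda'_a)(\sum_a\bar\lambda''_a)$. So, for given shares, the equations of a clause can be solved for its edge bits exactly when the represented assignment satisfies the clause.

(a) Let $\sU$ be scattered. In each clause, some vertex lies outside $\sU$. For each position of $\sU$ in that clause, the edge to this vertex occurs in its equation and in no other equation of $\sU$. For any values of the shares, the equations of $\sU$ are therefore linearly independent in the edge bits held by $\sU$. Their number of solutions is a power of two that does not depend on the shares. Multiplying by the number of assignments to the shares held by $\sU$ proves (a).

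(b) Fix a satisfying assignment. Choose the shares uniformly subject to representing it, and then choose the edge bits uniformly subject to all equations \eqref{eq:check}. This defines $\pi$. A scattered set $\sU$ holds at most $3t<\kappa$ shares of each variable, so the shares that it holds are independent and uniform.

Now fix all shares and one clause. Consider any assignment to the edges meeting $\sU$ that satisfies the equations of $\sU$. After substitution, the remaining equations are those of the nonempty complete graph on the vertices outside $\sU$. Their right sides sum to zero, since the original right sides did and the equations of $\sU$ hold. So the assignment extends, and the number of extensions does not depend on it. Given the shares, the edge bits held by $\sU$ are thus uniform over the solutions of the equations of $\sU$. Together with the count in (a), this proves (b).

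(c) A valid labeling of $\sU$ assigns values consistently to the bits held by $\sU$. Extend these values arbitrarily. The represented assignment violates at least a $\theta_0$ fraction of the clauses. Each violated clause has a position where \eqref{eq:check} fails, and that position is outside $\sU$. We may take $\theta=\theta_0/\kappa^3$.
\end{proof}

The next lemma is the only place where Lemma~\ref{lem:label}(c) is used. Put
\[
z=\frac r{1-p},\qquad\eta=p^2,\qquad\eta'=\eta+2\eta\log(1/\eta)=o(p),\qquad
Z(\sB)=\sum_{y\subseteq\sB,\ y\text{ valid}}z^{|y|},
\]
where the sum is over valid sets of every size.

\begin{lemma}\label{lem:count}
There is a constant $c\in(0,1]$ such that, if $\varphi$ is unsatisfiable, every $\sB\subseteq\Omega$ satisfies
\[
(1-p)^nZ(\sB)\le\exp\big((1-\eta')r|\sB|-b-2cp^2n\big).
\]
\end{lemma}

\begin{proof}
Let $w\beta_i$ be the number of elements of $\sB$ with position $i$, so that $r|\sB|=p\sum_i\beta_i$. Independently for each $i$, select at most one of these elements. Each is selected with probability $r/(1-p+p\beta_i)$, and none is selected with probability $(1-p)/(1-p+p\beta_i)$. Let $V$ be the probability that the selected set is valid. Then $(1-p)^nZ(\sB)=V\prod_i(1-p+p\beta_i)$. Since $b=pn$, it suffices to show that
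\begin{equation}\label{eq:psi}
\log V+\sum_i\psi(\beta_i)\le-\Omega(p^2n),\qquad\text{where }\psi(\beta)=\log(1+p(\beta-1))-p(\beta-1)+\eta'p\beta .
\end{equation}

Call $i$ \emph{regular} if $\beta_i\in[1/2,2]$. On this interval, $\psi\le2\eta'p=o(p^2)$. The function $\psi$ is concave, with
\[
\psi(1)\ge0,\qquad\psi(1/2)=-p^2/8+o(p^2),\qquad\psi(2)=-p^2/2+o(p^2).
\]
Hence $\psi\le-p^2/10$ outside the interval. If at least $\theta n/2$ positions are not regular, \eqref{eq:psi} follows from $V\le1$.

Otherwise, label each regular position with a symbol that is most frequent among its elements in $\sB$. An element with that symbol is selected with probability at least $p/(2q(1+p))\ge p/(4q)$. Take a maximal family of disjoint pairs of regular positions whose labels clash. Removing these pairs leaves a valid labeling, so Lemma~\ref{lem:label}(c) shows that there are at least $\theta n/4$ pairs. By independence,
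\[
V\le\big(1-(p/4q)^2\big)^{\theta n/4}.
\]
As $\sum_i\psi(\beta_i)\le o(p^2n)$, this again gives \eqref{eq:psi}.
\end{proof}

We now pass from sets $\sB$ to arbitrary rectangles, with rows weighted by $\mu$.

\begin{lemma}\label{lem:rect}
Suppose that $\varphi$ is unsatisfiable, and let $\tau=K^{-1}e^{-cp^2n}$, with $c$ from Lemma~\ref{lem:count}. In the notation of \eqref{eq:tests} and \eqref{eq:f}, for each $R\in\{R_1,R_2\}$, every family $\sX$ of subsets of $\Omega$, and every set $\sY$ of columns,
\[
\sum_{x\in\sX}\mu(x)f_{R,\sY}(x)\le\tau .
\]
\end{lemma}

\begin{proof}
We may assume that $\sX$ is nonempty. Let $\xi$ have the law $\mu$ conditioned on $\sX$. Unless marked otherwise, probabilities and expectations refer to $\xi$. Order $\Omega$, and write $x_{<e}$ and $x_{>e}$ for the parts of a set $x$ before and after an element $e$. Define
\[
\alpha_e(x)=\Prob(e\in\xi\mid\xi_{<e}=x_{<e}),\qquad
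\alpha_e(x,y)=\Prob(e\in\xi\mid\xi_{<e}=x_{<e},\ \xi\cap y_{>e}=\emptyset),
\]
with value one if the conditioning event has probability zero. Let
\begin{align*}
\sB(x)&=\{e:\alpha_e(x)\le\eta r\},\\
\sC(x,y)&=\{e\notin\sB(x):\alpha_e(x,y)\le\eta r/4\},\\
\sD(x,y)&=y\setminus(\sB(x)\cup\sC(x,y)).
\end{align*}
Membership of $e$ in $\sB(x)$ depends only on $x_{<e}$. Membership in $\sC(x,y)$ depends only on $x_{<e}$ and $y_{>e}$.

Put $J=p^3n$, so that $\eta rJ=\Lambda$. A pair consisting of $x\in\sX$ and a column $y$ is \emph{good} if $x\cap y=\emptyset$ and
\begin{align}
|x\cap\sB(x)|&\le2\eta r|\sB(x)|+2L,\label{eq:g1}\\
|\sC(x,y)|&\le16L/(\eta r),\label{eq:g2}\\
|\sD(x,y)|&\le J.\label{eq:g3}
\end{align}
Steps 1--3 bound the disjoint pairs that are not good in terms of $R$. Step 4 bounds the good pairs by $\tau$. We repeatedly use the fact that a product of nonnegative random variables has mean at most one if each has conditional mean at most one given the past.

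\emph{Step 1: failure of \eqref{eq:g1}.} If $e\in\sB(\xi)$, the conditional mean of $\exp(\one\{e\in\xi\})$ given $\xi_{<e}$ is at most $1+2\eta r$. Thus $\E\exp(|\xi\cap\sB(\xi)|-2\eta r|\sB(\xi)|)\le1$. By Markov's inequality, \eqref{eq:g1} fails with probability at most $e^{-2L}$.

\emph{Step 2: failure of \eqref{eq:g2}.} Fix a column $y$ for which $\Prob(\xi\cap y=\emptyset)>0$; other columns have no disjoint pairs. Let $\nu$ be the law of $\xi$, and let $\nu'$ be its law given $\xi\cap y=\emptyset$. Fix a prefix $x_{<e}$ of positive $\nu'$-probability. Let $\alpha$ and $\alpha'$ be the conditional probabilities of including $e$ under $\nu$ and $\nu'$. Then $\alpha=\alpha_e(x)$, while $\alpha'$ equals $\alpha_e(x,y)$ if $e\notin y$ and is zero otherwise. By the AM--GM inequality,
\[
\sqrt{\alpha\alpha'}+\sqrt{(1-\alpha)(1-\alpha')}\le1-\tfrac12\big(\sqrt\alpha-\sqrt{\alpha'}\big)^2 .
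\]
The right side is always at most one. If $e\in\sC(x,y)$, then $\alpha>\eta r$ and $\alpha'\le\eta r/4$, so it is at most $\exp(-\eta r/8)$. Factor $\nu$ and $\nu'$ into conditional probabilities, and sum out the elements from last to first. This gives
\[
\sum_x\sqrt{\nu(x)\nu'(x)}\,\exp\big(\eta r|\sC(x,y)|/8\big)\le1 .
\]
For $x$ disjoint from $y$, we have $\nu'(x)\ge\nu(x)$. The probability that $\xi\cap y=\emptyset$ and \eqref{eq:g2} fails is therefore at most $e^{-2L}$.

\emph{Step 3: failure of \eqref{eq:g3}.} Fix a column $y$ and an element $e\in y$. Given $\xi_{<e}$ and the event $\xi\cap(y\setminus\{e\})=\emptyset$, the conditional probability that $\xi\cap y=\{e\}$ is $\alpha_e(\xi,y)$. This exceeds $\eta r/4$ whenever $e\in\sD(\xi,y)$, and the latter event is determined by $\xi_{<e}$. Hence
\[
\Prob\big(\xi\cap y=\emptyset,\ e\in\sD(\xi,y)\big)\le\frac4{\eta r}\,\Prob(\xi\cap y=\{e\}).
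\]
Summing over $e\in y$ and applying Markov's inequality gives
\begin{equation}\label{eq:d1}
\Prob\big(\xi\cap y=\emptyset,\ |\sD(\xi,y)|>J\big)\le\frac4\Lambda\,\Prob(|\xi\cap y|=1).
\end{equation}
For a second bound, note that each $e\notin\sB(\xi)$ is absent from $\xi$ with conditional probability at most $1-\eta r$. The product of $\one\{e\notin\xi\}/(1-\eta r)$ over $e\in y\setminus\sB(\xi)$ therefore has mean at most one. Since $\sD(\xi,y)\subseteq y\setminus\sB(\xi)$,
\begin{equation}\label{eq:d2}
\Prob\big(\xi\cap y=\emptyset,\ |\sD(\xi,y)|>J\big)\le(1-\eta r)^J\le e^{-\Lambda}.
\end{equation}
Combining Steps 1 and 2 with \eqref{eq:d1} or \eqref{eq:d2} shows that, for every column $y$ and both choices of $R$,
\begin{equation}\label{eq:notgood}
\Prob\big(\xi\cap y=\emptyset,\ (\xi,y)\text{ is not good}\big)\le\E R(\xi,y).
\end{equation}

\emph{Step 4: counting good pairs.} Fix $x\in\sX$, and let $G(x)$ be the number of columns $y$ for which $(x,y)$ is good. For such a $y$, number the elements of $\sC(x,y)$ by $1,2,\dots$ in decreasing order. Encode $y$ by three sets: $y\cap\sB(x)$, the set $\sD(x,y)$, and the set of numbers given to the elements of $y\cap\sC(x,y)$.

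This encoding is injective. Indeed, let $e$ be the largest element on which two columns $y,y'$ differ. Then $y_{>e}=y'_{>e}$, so $\sC(x,y)$ and $\sC(x,y')$ agree on all elements from $e$ upward. If $e\in\sB(x)$, the first sets in the two encodings differ. If $e\in\sC(x,y)$, it receives the same number for both columns, and the third sets differ. In the remaining case, the second sets differ.

The sizes of the three sets sum to $b$. The first is a valid subset of $\sB(x)$, the second has at most $J$ elements, and the third consists of positive integers at most $16L/(\eta r)$. Since $z\le2r\le1$,
\[
G(x)z^b\le Z(\sB(x))\,(|\Omega|+1)^J(1+z)^{16L/(\eta r)}\le Z(\sB(x))\exp\big(O(p^3n\log n)\big).
\]
On the other hand, $b=pn$ is a mode of the binomial distribution with parameters $n$ and $p$. So \eqref{eq:sizes} gives
\[
N_0z^b(1-p)^n=2^hT^b|\cF|\,p^b(1-p)^{n-b}\ge\frac{2^hT^b}{n(n+1)}\ge\frac{Ke^{-b-L}}{n(n+1)} .
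\]
These two estimates and Lemma~\ref{lem:count} imply that, uniformly in $x$,
\begin{equation}\label{eq:Gx}
\frac{G(x)}{N_0}\le\frac1K\exp\big((1-\eta')r|\sB(x)|-2cp^2n+o(p^2n)\big).
\end{equation}

It remains to average over $x\sim\mu$. Under $\mu$, the conditional mean of $\eta^{\one\{e\in x\}}$ given $x_{<e}$ is $1-(1-\eta)r$. Hence
\[
\E_\mu\Big[\eta^{|x\cap\sB(x)|}\exp\big((1-\eta)r|\sB(x)|\big)\Big]\le1 .
\]
If $G(x)>0$, then \eqref{eq:g1} holds. By the definition of $\eta'$, the quantity in brackets is then at least $\eta^{2L}\exp((1-\eta')r|\sB(x)|)$. Since $\eta^{-2L}=\exp(o(p^2n))$, \eqref{eq:Gx} yields
\[
\sum_{x\in\sX}\mu(x)\frac{G(x)}{N_0}\le\frac1K\exp\big(-2cp^2n+o(p^2n)\big)\le\tau .
\]
Multiply \eqref{eq:notgood} by $\mu(\sX)/N_0$, sum over $y\in\sY$, and add this bound on the good pairs. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

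\begin{proof}
Run the reduction with $\gamma=\delta/10$. Let $\bP$ be uniform on the ones of $\bM$, regarded as a subset of $[N]\times[N]$. We can sample from $\bP$ because $\bM$ is known. Run the learner for its allotted time. Accept if it returns a model with the permitted number of topics and within total variation distance $1-\epsilon$ of $\bP$. Both conditions can be checked directly.

If $\varphi$ is satisfiable, take $\bQ$ from Theorem~\ref{thm:red}(i). It has relative $\ell_1$ error at most $\epsilon$, and rescaling it to have the same mass as $\bM$ at most doubles this error. Thus $\bP$ is within total variation distance $\epsilon$ of a $k$-topic model, and we accept with probability at least $2/3-o(1)$.

If $\varphi$ is unsatisfiable, then Theorem~\ref{thm:red}(ii) holds with probability $1-o(1)$. Restrict any model of the permitted size to the columns of $\bM$. The result has nonnegative rank at most $ke^\Lambda$ and total mass at most one. By \eqref{eq:mass}, the model gives probability at most $2e^{-\Lambda}$ to the ones of the corresponding $\bM'$, while $\bP$ gives them probability $1-o(1)$. The total variation distance is therefore $1-o(1)$, and we reject.

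As in Appendix~\ref{app:main}, this procedure decides $\varphi$ in time $\exp(m^{1-\gamma^2+o(1)})$, contradicting Assumption~\ref{ass:sat}.
\end{proof}

\end{document}
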